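# THE RATE OF FAST AMA IS OPTIMAL FOR PARALLEL QUADRATIC PROGRAMMING UNLESS ALL CIRCUITS CAN BE SPED UP

Claude

*Autonomous unpublished manuscript*

**Abstract.** With restarts, the fast Alternating Minimization Algorithm (AMA) of Goldstein, O'Donoghue, Setzer and Baraniuk solves a nonnegative quadratic program with condition number $\kappa$ to $b$ bits in $O(b\sqrt\kappa)$ iterations. We prove a converse: every Boolean circuit of depth $D$ can be encoded as such a program, of quasi-polynomial size, with $b\sqrt\kappa$ at most $D$ times a polylogarithmic factor. This gives a conditional lower bound that needs no oracle model. A parallel algorithm of quasi-polynomial size that improves the exponent of $\kappa$ or $b$, with polylogarithmic dependence of its depth on the input length, exists if and only if all circuits can be evaluated in quasi-polynomial size and depth $D^\delta$ for every $\delta>0$, up to polylogarithmic factors. Such an algorithm would place all of polynomial time in space $n^\delta$. For circuits of polylogarithmic width, a variant of the encoding has polynomial size and $\kappa\le D^{2+o(1)}$.

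## 1. Introduction

We study the quadratic program

$$\begin{array}{ll}\text{minimize} & F(x)=\tfrac12\|x\|^2+\tfrac12\|Mx\|^2-d^Tx\\ \text{subject to} & x\ge 0\end{array}\tag{1}$$

over $x\in R^N$. Its Hessian $Q=I+M^TM$ satisfies $I\preceq Q\preceq\kappa I$ for a given integer $\kappa$. Problem (1) is the dual of a projection onto a polyhedron, and it can be written as an elastic net regression.

Goldstein, O'Donoghue, Setzer and Baraniuk [1] accelerated AMA and the Alternating Direction Method of Multipliers (ADMM) because these methods are slow on ill-conditioned problems and at high accuracy. With restarts, their fast AMA gains one bit on (1) every $O(\sqrt\kappa)$ iterations, using only matrix-vector products. ADMM and Newton-type methods do much more per iteration, since they solve linear systems. One might expect that a sufficiently elaborate iteration would give a better rate. Indeed, without the constraint $x\ge0$, one linear solve suffices, and it takes polylogarithmic parallel time [2].

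We show that with the constraint, a better rate would speed up every computation. The reason is that a program with condition number $\kappa$ can carry out about $\sqrt\kappa$ steps of an arbitrary parallel computer.

The encodings (Theorems 1 and 2) and the resulting equivalence (Theorem 3) are unconditional. The lower bounds that follow rest on a complexity hypothesis, and they concern parallel time in high dimension. They apply to algorithms that see all of $M$ and may factor it, precondition it or modify it at will.

### 1.1. Structure of this Paper

Section 2 reviews earlier lower bounds and the ideas we borrow. Section 3 describes a game that checks the value of a circuit. Section 4 turns the game into a quadratic program, first at constant accuracy and then at high accuracy. Section 5 derives the lower bounds, including consequences for iterative methods and the elastic net. Section 6 discusses their scope.

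### 1.2. Terminology and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|\cdot|$ for the $\ell_1$ norm, and $\|x\|_Q^2=x^TQx$. Logarithms are to base 2. The optimality conditions for the minimizer $x^\star$ of (1) give

$$\|x^\star\|_Q^2=d^Tx^\star=-2F(x^\star),\qquad \tfrac12\|x-x^\star\|_Q^2\le F(x)-F(x^\star)\quad(x\ge0).\tag{2}$$

Since $Q\succeq I$, the map $d\mapsto x^\star$ is 1-Lipschitz. A *$b$-bit solution* is any vector $x$, feasible or not, with

$$\|x-x^\star\|_Q\le2^{-b}\|x^\star\|_Q .$$

Data and solutions are written in fixed-point binary. The *length* $n$ of an instance is the largest of $\kappa$, $b$ and the number of bits in $(M,d)$.

A *parallel algorithm* is a family of Boolean circuits of fan-in two and size $2^{\mathrm{polylog}(n)}$ that can be constructed in space $\mathrm{polylog}(n)$. The family may be indexed by parameters such as $\kappa$, $b$ and the format of the data. Its depth is its parallel running time.

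The circuits that we encode are *layered*. They have $w$ inputs and $D$ layers of $w$ NAND gates, and each gate reads two entries of the preceding layer. One gate of the last layer is the output, and $S=wD$ is the size. Any circuit can be layered with a constant-factor increase in depth and a polynomial increase in size: at each time step, recompute all gates from their previous values.

### 1.3. Alternating Direction Methods

Let $A=[\,I\;\;M^T]$, so that $AA^T=Q$. The dual objective of

$$\text{minimize }\tfrac12\|u\|^2\quad\text{subject to }Au\le-d$$

is $-F$. Applying fast AMA [1, Sections 5 and 7.4] to this problem, and restarting it periodically, gives Algorithm 1.

**Algorithm 1** Restarted fast AMA for (1)

```
Require: x = 0
for j = 1, ..., b do
    x_0 = y_1 = x
    for k = 1, ..., ceil(4 sqrt(κ)) do
        u_k     = -A^T y_k
        x_k     = max{ y_k + (A u_k + d)/κ, 0 }
        y_{k+1} = x_k + (k-1)/(k+2) (x_k - x_{k-1})
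    end for
    x = x_k
end for
```

The following bound is standard.

**Lemma 1.** *Algorithm 1 returns a $b$-bit solution. A parallel algorithm of depth $b\sqrt\kappa\,\mathrm{polylog}(n)$ does the same.*

*Proof.* The inner loop is FISTA for (1). The proof of [3, Theorem 4.4] also applies with the momentum sequence $(k+1)/2$ used here, and gives

$$F(x_k)-F(x^\star)\le\frac{2\kappa\|x_0-x^\star\|^2}{(k+1)^2}.\tag{3}$$

By (2), each outer iteration at least halves $\|x-x^\star\|_Q$.

If $d\le0$, the answer is $0$. Otherwise $\|x^\star\|_Q\ge2^{-O(n)}$. Each of the $O(n^{3/2})$ iterations multiplies earlier rounding errors by at most 3. Hence $O(n^2)$-bit arithmetic and one extra outer iteration suffice. Each iteration then has polylogarithmic depth. □

## 2. Optimality of Descent Methods

The classical statements that acceleration is optimal restrict access to the problem. They cover gradient oracles [4], proximal oracles [5], matrix-vector products [6, 7] and parallel local oracles [8]. They do not constrain a method that reads the matrix. For example, the linear systems that are hard in [7] are solved by one factorization.

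For explicit data, linear programming is P-complete [9]. The usual proof represents each gate by a few inequalities. Violations of these inequalities can double at each layer, so the reduction calls for exponentially high precision. It therefore does not determine a polynomial rate of convergence.

The closest earlier work is that of Kalai, Raz and Regev [10]. Using no-signaling proofs, they reduce polynomial-time computation to approximate linear programming over a fixed polytope of quasi-polynomial size. Their result already shows that algebraic encodings can prevent exponential growth of errors. To identify the exponent $1/2$ we need a much tighter reduction, whose *Euclidean* condition number is essentially $D^2$.

We borrow the following ingredients:

- the sum-check protocol of Lund, Fortnow, Karloff and Nisan [11];
- its use on one circuit layer at a time, due to Goldwasser, Kalai and Rothblum [12];
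- public-coin verifiers with little memory and their description by linear programs, studied by Condon [13] and by Fortnow and Lund [14].

What we add is simultaneous control of two Euclidean norms. Over a large field, the transition matrix of the protocol has large norm. Over a small field, a false claim is too likely to become true. We run several copies over a small field, one after another, and mix them randomly at each layer. The transition matrix then has small norm (Lemma 3), and so does the vector of winning probabilities of *all* claims (Lemma 2).

## 3. A Game That Checks a Circuit

### 3.1. Preliminary Definitions

Fix a layered circuit and integers $\Delta\ge2$ and $m\ge1$ with $w\le\Delta^m$. Put

$$h=2m+1,\qquad\Lambda=2\Delta h .$$

Let $q$ be the least power of two with $q\ge(1+\Lambda)^4\log(64D)$, and let

$$t=\left\lceil\frac{4\log(64D)}{\log q}\right\rceil,\qquad L=Dt(h+1).$$

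Since $\Lambda\ge12$, we have $t\le\log(64D)$. It follows that

$$\Lambda^2t\le q,\qquad 1+\Lambda\le q^{1/4},\qquad(64D)^4\le q^t\le q(64D)^4,\qquad L\le Dq.\tag{4}$$

Let $K$ be the field with $q$ elements, and fix $\Sigma\subset K$ with $\Delta$ elements. After padding, we index the entries of each layer by $\Sigma^m$. Let $f_s(i)\in\{0,1\}\subset K$ be the value of entry $i$ in layer $s$, so that $f_0$ is the input. If gate $i$ reads entries $i'$ and $i''$, then

$$1+f_s(i)=f_{s-1}(i')f_{s-1}(i''),\tag{5}$$

because $K$ has characteristic two.

For $i\in\Sigma^m$, let $\chi_i$ be the polynomial on $K^m$, of degree less than $\Delta$ in each variable, that is 1 at $i$ and 0 on the rest of $\Sigma^m$. Put $\tilde f_s=\sum_if_s(i)\chi_i$.

### 3.2. The Rules

A single player holds a *claim* $c\in K^t$. In each round the player sends a legal message, a uniform *coin* from $K$ is drawn, and the claim is updated. At each time there is a *correct value* $c^\star\in K^t$, which depends on the input and the coins but not on the messages. The player wins if $c=c^\star$ at the end.

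There is one stage of $t(h+1)$ rounds for each layer $s=D,\dots,1$, making $L$ rounds in all. At the start of stage $s$, the correct value has the form

$$c^\star_\nu=\sum_i\phi_\nu(i)f_s(i),\qquad\nu=1,\dots,t,\tag{6}$$

with coefficients $\phi_\nu(i)\in K$ determined by the coins. Initially every $\phi_\nu$ is the indicator of the output gate, and $c=(1,\dots,1)$. So the initial claim is correct exactly when the output is 1.

**Mixing.** The first $t$ rounds of a stage allow only the empty message. Their coins form a vector $\rho\in K^t$. Identify $K^t$, as a vector space over $K$, with the field of $q^t$ elements. Let $G_\rho$ be the matrix of multiplication by $\rho$, except that $G_0=I$. Every $G_\rho$ is invertible.

After the last mixing coin, replace each vector $(\phi_\nu(i))_\nu$ by its image under $G_\rho$. Using these new coefficients, set

$$c\leftarrow G_\rho c+\Big(\sum_i\phi_\nu(i)\Big)_\nu ,$$

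and update $c^\star$ in the same way. By (5), we now have $c_\nu^\star=\sum_{y\in\Sigma^{2m}}\Phi_\nu(y)$, where

$$\Phi_\nu(y',y'')=W_\nu(y',y'')\tilde f_{s-1}(y')\tilde f_{s-1}(y''),\qquad W_\nu(y',y'')=\sum_i\phi_\nu(i)\chi_{i'}(y')\chi_{i''}(y'').$$

The polynomial $\Phi_\nu$ has degree less than $2\Delta$ in each variable.

**Checking.** The coordinates $\nu=1,\dots,t$ are now treated in turn. Coordinate $\nu$ takes $h$ rounds, with coins $r_1,\dots,r_h$. The other coordinates do not change during these rounds.

In round $l\le2m$, a legal message is a polynomial $g$ of degree less than $2\Delta$ with $\sum_{y\in\Sigma}g(y)=c_\nu$. The update is

$$c_\nu\leftarrow g(r_l),\qquad c^\star_\nu\leftarrow g^\star(r_l),\qquad\text{where}\quad g^\star(y)=\sum_{z\in\Sigma^{2m-l}}\Phi_\nu(r_1,\dots,r_{l-1},y,z).$$

In round $h$, write $(r',r'')=(r_1,\dots,r_{2m})$. A legal message is a pair $(g',g'')\in K^2$ with $W_\nu(r',r'')g'g''=c_\nu$. The update is

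$$c_\nu\leftarrow g'+r_hg'',\qquad c_\nu^\star\leftarrow\tilde f_{s-1}(r')+r_h\tilde f_{s-1}(r'').$$

This restores (6) for layer $s-1$, with $\phi_\nu(i)=\chi_i(r')+r_h\chi_i(r'')$.

The *honest* messages are the empty message, $g^\star$, and $(\tilde f_{s-1}(r'),\tilde f_{s-1}(r''))$. We use three properties of the rules.

- **(G1)** If the claim is correct, the honest message is legal and keeps it correct for every coin.
- **(G2)** If the coordinate being checked is wrong, it becomes correct in one round with probability at most $2\Delta/q$. Indeed, a legal message must then differ from the honest one, and the coin must be a root of their difference.
- **(G3)** Each round has at most $q^{2\Delta}$ possible messages. Given the coins, a legal message and the new claim together determine the old claim.

Legality and the updates of $c$ do not depend on the input of the circuit.

The rules and $c^\star$ depend only on the coins of the current and preceding stages. We therefore define the *position* $p$ to be the list of the last $2t(h+1)$ coins, with an arbitrary list at the start. There are

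$$P=q^{2t(h+1)}$$

positions. Each has $q$ successors $p^r$, one for each coin $r$, and $q$ predecessors. We write $c_j^\star(p)$ for the correct value after $j$ rounds.

### 3.3. A Euclidean Bound on the Value

Let $V_j(p,c)$ be the largest probability of winning from position $p$ and claim $c$ after $j$ rounds. A player with no legal message loses. Thus $V_L$ is the indicator of $c=c^\star_L(p)$. If a legal message leads from $c$ to $c^r$ when the coin is $r$, then

$$V_j(p,c)\ge\frac1q\sum_{r\in K}V_{j+1}(p^r,c^r).\tag{7}$$

**Lemma 2.** *For all $j$ and $p$,*

$$\sum_{c\in K^t}V_j(p,c)^2\le4 .$$

*If the output of the circuit is 0, the initial claim has value at most $1/32$.*

*Proof.* The case $j=L$ is clear, so let $j<L$. Put $\pi=\Lambda/q$. For an error $e=c-c^\star$, let $\mathrm{wt}(e)$ be its number of nonzero coordinates.

By (G2), a wrong coordinate is repaired during its $h$ rounds with probability at most $\pi$, whatever happened earlier. Different coordinates use disjoint rounds. So from any time in the checking phase, an error $e$ vanishes by the end of the stage with probability at most $\pi^{\mathrm{wt}(e)}$. From a time in the mixing phase, the bound is $E\,\pi^{\mathrm{wt}(G_\rho e)}$, where the expectation is over the mixing coins not yet drawn. Denote the applicable bound by $U(e)$.

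Each $G_\rho$ permutes $K^t$. In both cases, Jensen's inequality and (4) give

$$\sum_eU(e)^2\le\sum_e\pi^{2\,\mathrm{wt}(e)}\le(1+\Lambda^2/q)^t\le\exp(1).$$

Next suppose that a stage begins with an error $e\ne0$. Then $G_\rho e$ takes each value with probability at most $2q^{-t}$. The stage ends with a correct claim with probability at most

$$2q^{-t}\sum_{e'}\pi^{\mathrm{wt}(e')}\le2\Big(\frac{1+\Lambda}{q}\Big)^t\le2q^{-3t/4}\le\frac{q^{-t/2}}{32D}.\tag{8}$$

In a winning play, either the current stage ends with a correct claim, or a later stage turns a wrong claim into a correct one. Hence

$$V_j(p,c)\le U(c-c_j^\star(p))+q^{-t/2}/32 .$$

There are $q^t$ claims, so the Euclidean norm of $V_j(p,\cdot)$ is at most $\exp(1/2)+1/32<2$. The last statement follows by summing (8) over the $D$ stages. □

## 4. Encoding Circuits as Quadratic Programs

### 4.1. Preliminary Results

Introduce a variable $x_j(p,c,g)$ for each time $j<L$, position $p$, claim $c$ and legal message $g$. At time 0 we keep only the initial claim. The first message is empty, so $x_0$ has one entry per position. At time $L$ we use variables $x_L(p,c)$.

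These variables describe a flow through the game. Put $\mathrm{out}_L=x_L$, and for $j<L$ put

$$\mathrm{out}_j(p,c)=\sum_gx_j(p,c,g),\qquad\mathrm{in}_{j+1}(\bar p,\bar c)=\frac1q\sum x_j(p,c,g).$$

The second sum runs over all $(p,c,g)$ that lead to $(\bar p,\bar c)$ when the newest coin of $\bar p$ is drawn. Define

$$Bx=(\mathrm{out}_j-\mathrm{in}_j)_{j=1}^L .$$

**Lemma 3.** *We have $\|B\|\le2q^\Delta$. For every $x\ge0$,*

$$\langle V_L,x_L\rangle\le\langle V_0,x_0\rangle+2\sqrt{LP}\,\|Bx\|.\tag{9}$$

*Proof.* A variable occurs in at most one outflow, with coefficient 1, and in at most $q$ inflows, with coefficient $1/q$. So the absolute column sums of $B$ are at most 2. By (G3), the absolute row sums are at most $2q^{2\Delta}$. The product of these bounds is at least $\|B\|^2$.

Multiplying (7) by $x_j(p,c,g)\ge0$ and summing gives $\langle V_{j+1},\mathrm{in}_{j+1}\rangle\le\langle V_j,\mathrm{out}_j\rangle$. With $V=(V_1,\dots,V_L)$, we obtain

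$$\langle V,Bx\rangle\ge\sum_{j=1}^L\big(\langle V_j,\mathrm{out}_j\rangle-\langle V_{j-1},\mathrm{out}_{j-1}\rangle\big)=\langle V_L,x_L\rangle-\langle V_0,x_0\rangle .$$

Lemma 2 gives $\|V\|^2\le4LP$, and (9) follows from the Cauchy–Schwarz inequality. □

Our program minimizes

$$F(x)=\tfrac12\|x\|^2+\tfrac{L-1}2\|x_0\|^2+\tfrac12\|64L\,Bx\|^2-2L\langle V_L,x_L\rangle\tag{10}$$

over $x\ge0$. It has the form (1), where $Mx$ consists of $64L\,Bx$ and $L-1$ copies of $x_0$. All its data are dyadic. Only the terminal indicator $V_L$ appears in the data; the other $V_j$ are used only in the analysis.

Let $a(x)$ denote the average of the $P$ entries of $x_0$.

### 4.2. Constant Accuracy

**Theorem 1.** *For a layered circuit of depth $D$ and width at most $\Delta^m$, program (10) satisfies*

$$\sqrt\kappa\le129\,D\,q^{\Delta+1},\qquad n\le(Dq)^{O(m)}q^{O(\Delta)} .$$

*If the output is 1, then $a(x^\star)\ge7/8$, and every 2-bit solution has $a(x)>1/2$. If the output is 0, then $a(x^\star)\le1/8$, and every 2-bit solution has $a(x)<1/2$.*

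*The matrix $M$ depends only on the circuit. A parallel algorithm of size $\mathrm{poly}(n)$ and depth $\mathrm{polylog}(n)$ computes $(M,d)$ from the circuit and its input.*

*Proof.* By Lemma 3,

$$1+\|M\|^2\le L+(128Lq^\Delta)^2\le(129Lq^\Delta)^2 .$$

There are at most $(L+1)Pq^{t+2\Delta}$ variables. Both size bounds now follow from (4).

Put $\sigma=\|x^\star\|_Q/\sqrt{LP}$. Every vector $x$ satisfies $\|x\|_Q^2\ge L\|x_0\|^2\ge LP\,a(x)^2$. Hence

$$a(x^\star)\le\sigma,\qquad|a(x)-a(x^\star)|\le\sigma/4\quad\text{for every 2-bit solution }x.\tag{11}$$

Let $v$ be an upper bound on the value of the initial claim. By (2), (9) and $\|Bx^\star\|\le\|x^\star\|_Q/(64L)$,

$$LP\sigma^2=2L\langle V_L,x_L^\star\rangle\le2LP\,v\,a(x^\star)+LP\sigma/16 .$$

That is,

$$\sigma^2\le2v\,a(x^\star)+\sigma/16.\tag{12}$$

Suppose the output is 0. Lemma 2 allows $v=1/32$, so (11) and (12) give $\sigma\le1/8$. Therefore $a(x^\star)\le1/8$ and $a(x)\le5/32$.

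Suppose the output is 1. At each time and position, let $\bar x$ equal 1 on the correct claim and honest message, and 0 elsewhere. By (G1), the inflow and outflow both equal 1 at correct claims and 0 at wrong ones. So $B\bar x=0$, and

$$F(\bar x)=\tfrac12(L+1)P+\tfrac12(L-1)P-2LP=-LP .$$

By (2), $\sigma\ge\sqrt2$. Taking $v=1$ in (12), and using (11), we get

$$a(x^\star)\ge\frac{\sigma^2}2-\frac\sigma{32}>\frac78,\qquad a(x)\ge\frac{\sigma^2}2-\frac{9\sigma}{32}>\frac12 .$$

It remains to compute the data. To make the index set independent of the wiring, also include variables for illegal messages, with zero columns in $M$ and zero entries in $d$. They vanish at the minimizer and are covered by the count above.

For fixed indices, an entry of $M$ depends on the wiring only through at most one value $W_\nu(r',r'')$, which is a sum over one layer. An entry of $d$ requires $c_L^\star(p)$, which by (6) consists of $t$ linear forms in the input. All these sums can be evaluated simultaneously in polylogarithmic depth. The field representations can be found by exhaustive search in space $O(t\log q)$. □

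Two choices of $\Delta$ will be used.

For a general circuit, take $\Delta=2$ and $m=\max\{1,\lceil\log w\rceil\}$. Then $q=\mathrm{polylog}(S)$, so

$$\kappa\le D^2\,\mathrm{polylog}(S),\qquad n\le2^{O(\log^2S)}.\tag{13}$$

If $w\le\mathrm{polylog}(D)$, take $\Delta=\max\{2,\lceil\sqrt{\log D}\rceil\}$ and $m=O(1)$. Then $q=\mathrm{polylog}(D)$ and $q^\Delta=D^{o(1)}$, so

$$\kappa\le D^{2+o(1)},\qquad n\le D^{O(1)}.\tag{14}$$

### 4.3. High Accuracy

Conditioning can be exchanged for accuracy. We cut the circuit into slabs and encode successive slabs at decreasing scales.

**Theorem 2.** *Consider a layered circuit of size $S$ and depth $D\le kJ$, where $k,J\le D$ are positive integers. There is an instance of (1) with*

$$\sqrt\kappa\le k\,\mathrm{polylog}(S),\qquad b\le J\,\mathrm{polylog}(S),\qquad n\le2^{\mathrm{polylog}(S)}$$

*such that every $b$-bit solution determines the output. The matrix $M$ depends only on the circuit. Parallel algorithms of depth $\mathrm{polylog}(S)$ construct the instance and read the output.*

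*Proof.* We first build a sequence of programs that tolerates small disturbances. Its $i$th vector $x^i$, for $1\le i\le T$, is the minimizer of (1) with matrix $M_i$ and linear term

$$d_i+C_ix^{i-1}+\xi_i,\qquad\|\xi_i\|\le\zeta,\tag{15}$$

where $C_1=0$. Here $\zeta=1/(40L)$, and $L$ is the largest number of rounds among the games used below.

*Gate steps.* Take $M_i=0$. Give each gate two variables with undisturbed linear terms $s$ and $s-1$, where $s$ is affine in $x^{i-1}$. The minimizer is the positive part of (15). Call the difference of the two variables the *signal* of the gate. If no $s$ lies in $(0,1)$, the vector of signals is within Euclidean distance $2\zeta$ of the Boolean vector that indicates $s\ge1$.

In the first step, we let $s$ be an input bit. For signals $y,y'$ within $1/8$ of bits, the choice $s=7/2-2y-2y'$ computes their NAND. The error after each such step is again at most $2\zeta$.

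*Slabs.* Cut the circuit into at most $J$ slabs of depth at most $k$. For each slab, take one program (10) with $\Delta=2$ for each of its $w$ outputs. An entry of $V_L$ is a conjunction of $t\log q$ parity conditions on the inputs of the slab. So $O(\log S)$ gate steps compute all these entries as signals.

The next step is the direct sum of the $w$ programs, with these signals in place of $V_L$. Its linear term is within $4L\zeta+\zeta\le1/8$ of the exact one, so its minimizer moves by at most $1/8$. By Theorem 1, each average $a$ is at least $3/4$ or at most $1/4$, according to the corresponding output. A gate step with $s=2a-1/2$ turns these averages into signals for the next slab.

Thus $T=O(J\log S)$. For all allowed disturbances, one final signal is within $2\zeta$ of the output of the circuit. Moreover $1+\|M_i\|^2\le k^2\,\mathrm{polylog}(S)$, and some $\Gamma=2^{\mathrm{polylog}(S)}\ge1$ bounds all $\|C_i\|$ and all $\|x^i\|$.

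*Merging.* Let $\eta$ be the largest power of two with $3\eta^2\Gamma^3\le\zeta$. Minimize

$$\sum_{i=1}^T\Big(\tfrac12\|z^i\|^2+\|M_iz^i\|^2+\tfrac12\|z^i-2\eta C_iz^{i-1}\|^2-2\eta^id_i^Tz^i\Big)\tag{16}$$

over $z\ge0$. This has the form (1). Since $2\eta\Gamma\le1$, its Hessian has norm at most $5+2\max_i\|M_i\|^2$, which gives the bound on $\kappa$.

Write $z^i=\eta^ix^i$. The gradient of (16) in $z^i$ equals $2\eta^i$ times

$$(I+M_i^TM_i)x^i-d_i-C_ix^{i-1}-\Xi_i(x),$$

where

$$\Xi_i(x)=\eta^2C_{i+1}^T(x^{i+1}-2C_{i+1}x^i)\quad(i<T),\qquad\Xi_T=0 .$$

Let $x(\xi)$ be the sequence defined by (15). It is continuous in $\xi$, and $\|\Xi_i(x(\xi))\|\le3\eta^2\Gamma^3\le\zeta$. By Brouwer's theorem, some allowed $\xi$ satisfies $\xi=\Xi(x(\xi))$. The corresponding $z$ satisfies the optimality conditions of (16), so it is the minimizer $z^\star$. In particular, $\|z^\star\|\le2\eta\Gamma\le1$.

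Let $b$ be the least integer with $2^{-b}\sqrt\kappa\le\eta^T/8$. Then $b\le J\,\mathrm{polylog}(S)$, and every $b$-bit solution has $\|z-z^\star\|\le\eta^T/8$. After division by $\eta^T$, its final signal is within $2\zeta+\sqrt2/8<1/2$ of the output.

The input of the circuit enters only through $d_1$. All blocks of the data can be computed simultaneously, as in Theorem 1. □

## 5. Lower Bounds

### 5.1. An Equivalence

**Theorem 3.** *The following statements about parallel algorithms are equivalent.*

1. *For some $\varepsilon>0$, 2-bit solutions of (1) can be computed in depth $\kappa^{1/2-\varepsilon}\,\mathrm{polylog}(n)$.*
2. *For some $\alpha,\beta>0$ with $\frac1{2\alpha}+\frac1\beta>1$, $b$-bit solutions can be computed in depth $(\kappa^\alpha+b^\beta)\,\mathrm{polylog}(n)$.*
3. *For every $\delta>0$, all circuits of size $S$ and depth $D$ can be evaluated in depth $D^\delta\,\mathrm{polylog}(S)$.*
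4. *For every $\delta>0$, $b$-bit solutions can be computed in depth $(\kappa b)^\delta\,\mathrm{polylog}(n)$.*

*Each of them implies $\mathrm P\subseteq\mathrm{SPACE}(n^\delta)$ for every $\delta>0$.*

*Proof.* We first show that each of statements 1 and 2 lets us evaluate all circuits in depth $D^\theta\,\mathrm{polylog}(S)$ for some $\theta<1$. For statement 1, we may assume $\varepsilon<1/2$. Theorem 1 and (13) then give $\theta=1-2\varepsilon$. For statement 2, put $\theta=(\frac1{2\alpha}+\frac1\beta)^{-1}$, and apply Theorem 2 with

$$k=\lceil D^{\theta/(2\alpha)}\rceil,\qquad J=\lceil D^{\theta/\beta}\rceil .$$

The resulting evaluator is itself a circuit, of size $S'=2^{\mathrm{polylog}(S)}$ and depth $D'=D^\theta\,\mathrm{polylog}(S)$. Give its description to the evaluator for size $S'$ and depth $D'$. Since $\mathrm{polylog}(S')=\mathrm{polylog}(S)$, the result is again a parallel algorithm, now of depth $D^{\theta^2}\mathrm{polylog}(S)$. A constant number of repetitions proves statement 3.

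Applying statement 3 to the circuits of Lemma 1 gives statement 4. Statement 4 with $\delta=1/4$ gives statement 1, and it gives statement 2 with $\alpha=1/2$ and $\beta=1$.

Finally, a polynomial-time machine has uniform circuits of polynomial size and depth. Statement 3 reduces their depth to $O(n^\delta)$, for any $\delta>0$. A parallel algorithm of that depth can be evaluated depth-first in space $O(n^\delta)$ [15]. □

By Young's inequality, Lemma 1 gives the depth in statement 2 whenever $\frac1{2\alpha}+\frac1\beta=1$. So fast AMA lies exactly on the boundary. The same inequality shows that a bound $\kappa^{\alpha'}b^{\beta'}\mathrm{polylog}(n)$ with $\alpha'<1/2$ or $\beta'<1$ implies statement 2. The bound $(\sqrt\kappa+\log b)\,\mathrm{polylog}(n)$, which one might hope for from a Newton method, implies it too.

To obtain lower bounds, we assume the following.

**Assumption 1.** *For some $\delta>0$, some language in $\mathrm P$ cannot be decided in space $O(n^\delta)$.*

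For comparison, the general simulation of Williams [16] needs space $O(\sqrt{T\log T})$ for time $T$.

Randomization and preprocessing can also be allowed, with a nonuniform conclusion. Suppose the circuits in statement 1 or 2 succeed with probability $2/3$ and may depend arbitrarily on $M$. In Theorems 1 and 2, $M$ depends only on the encoded circuit. A majority over $O(w)$ independent runs has error probability below $2^{-w}$, so one choice of random bits works for all inputs. Repeating the speedup as above, every circuit then has an equivalent circuit of size $2^{\mathrm{polylog}(S)}$ and depth $D^\delta\,\mathrm{polylog}(S)$.

### 5.2. Iterative Methods

Call an iterative method *shallow* if its initialization and each iteration are parallel algorithms of depth $\mathrm{polylog}(n)$, acting on a stored state of $2^{\mathrm{polylog}(n)}$ bits. An iteration may multiply matrices, solve linear systems [2], sort, and consult all earlier iterates.

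With arithmetic on polynomially many bits, this covers the usual updates of ADMM with adaptive scalar or diagonal penalties, restarts, Anderson acceleration, and active-set and Newton methods.

**Corollary 1.** *Let Assumption 1 hold, and fix $\varepsilon>0$. No shallow method achieves either of the following on all instances of (1) and for all $k\le n$.*

*(a) After $k$ iterations it returns $x\ge0$ with*

$$F(x)-F(x^\star)\le\mathrm{polylog}(n)\,\frac{\kappa\|x^\star\|^2}{k^{2+\varepsilon}} .$$

*(b) After $k$ iterations it returns $u$, $v\ge0$ and $\lambda\ge0$ with $v^T\lambda=0$ and, for $\tau=\sqrt\kappa$,*

$$\tau\|u-v\|^2+\tau^{-1}\|\nabla F(u)-\lambda\|^2\le\mathrm{polylog}(n)\,\frac{\tau\|x^\star\|^2+\tau^{-1}\|\nabla F(x^\star)-\nabla F(0)\|^2}{k^{2+\varepsilon}} .$$

*Proof.* We show that $k=\kappa^{1/(2+\varepsilon)}\mathrm{polylog}(n)$ iterations would give a 2-bit solution, contrary to Theorem 3. For (a), this follows from (2).

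For (b), put $e=u-x^\star$, $r=v-u$ and $s=\lambda-\nabla F(u)$. Complementarity gives

$$\langle Qe+s,e+r\rangle=\langle\lambda-\nabla F(x^\star),v-x^\star\rangle\le0 .$$

With $\omega=\sqrt\kappa\|r\|+\|s\|$, this implies $\|e\|_Q^2\le\omega\|e\|_Q+\omega^2$, and hence $\|e\|_Q\le2\omega$. Since $\|Qx^\star\|^2\le\kappa\|x^\star\|_Q^2$, the assumed bound gives

$$\omega^2\le\mathrm{polylog}(n)\,\kappa\,k^{-2-\varepsilon}\|x^\star\|_Q^2 .$$

So $u$ is a 2-bit solution for the stated $k$. □

Part (a) shows that the exponent 2 in the fast AMA bound [1, Theorem 5] is optimal among shallow methods, under Assumption 1. Part (b) does the same for the squared primal and dual residuals. Halpern-accelerated ADMM reduces these at rate $O(1/k^2)$ on general convex problems with a saddle point; see [17, Section 3] and the references there.

### 5.3. Polynomial Dimension

The instances in (13) have quasi-polynomial length. They leave room for algorithms with an overhead $n^{o(1)}$ in place of $\mathrm{polylog}(n)$. The encoding (14) addresses this case.

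**Theorem 4.** *Suppose a parallel algorithm of polynomial size computes 2-bit solutions of (1) in depth $\kappa^{1/2-\varepsilon}n^{o(1)}$, where $0<\varepsilon<1/2$. Then layered circuits of depth $D$ and width $\mathrm{polylog}(D)$ can be evaluated in size $\mathrm{poly}(D)$ and depth $D^{1-2\varepsilon+o(1)}$.*

*In particular, fix $0<\gamma<1$ and a polynomial-time map $g:\{0,1\}^\ell\to\{0,1\}^\ell$. For $T=\lceil2^{\ell^\gamma}\rceil$, the $T$th iterate of $g$ can be computed in size $\mathrm{poly}(T)$ and depth $T^{1-2\varepsilon+o(1)}$.*

*Proof.* The first statement follows from Theorem 1 and (14). For the second, stack $T$ copies of a layered circuit for $g$. The result has width $\mathrm{poly}(\ell)=\mathrm{polylog}(T)$ and depth $T^{1+o(1)}$. Apply the first statement to each of its $\ell$ outputs. □

The conclusion would give a polynomial shortcut for iterated hashing, and for repeated squaring modulo an integer of unknown factorization. Time-lock puzzles [18] rest on the belief that repeated squaring has no such shortcut.

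### 5.4. Elastic Net Regularization

The lower bounds carry over to the first test problem of [1]. Put $\mu=(\kappa+1)|d|$, which bounds every entry of $\nabla F(x^\star)$. Then $x^\star$ is also the unconstrained minimizer of $2F(u)+2\mu(|u|-\mathbf 1^Tu)$. Up to a constant, this function equals

$$2\mu|u|+\tfrac12\|u\|^2+\tfrac12\|\hat Mu-f\|^2,\qquad\hat M=\begin{bmatrix}I\\M\\M\end{bmatrix},\qquad f=\begin{bmatrix}2d+2\mu\mathbf 1\\0\\0\end{bmatrix}.$$

This is an elastic net whose smooth part has Hessian $2Q$. An algorithm that solves the elastic net to $b$ bits in the Hessian norm therefore solves (1) with the same $\kappa$ and $b$.

## 6. Relation to Other Methods

Interior-point methods need a number of iterations of order $\sqrt N$, up to logarithms of the conditioning and the tolerance. This is consistent with our results, because our instances have $N$ much larger than $\kappa$. We do not determine the best dependence on $N$, and we prove no lower bound on total work.

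Faster rates are possible on special problems. For example, Zhang and White [19] observe about $\kappa^{1/4}$ iterations for GMRES-accelerated ADMM on many equality-constrained quadratic programs. Those programs are linear systems. Our results are worst-case statements about inequality constraints, which enter the proof through the condition $x\ge0$ in Lemma 3.

Some complexity hypothesis is unavoidable. By Theorem 3, an unconditional proof that the exponent $1/2$ is optimal would prove that general circuits cannot be parallelized. We leave open whether a single encoding can have both polynomial size and $\kappa\le D^{2+o(1)}$ for circuits of arbitrary width.
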